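# Capacity and Redundancy from a Single Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-task learning, the Capacity–Redundancy (CR) inequality of Khan (2026) bounds the summed per-task information of a shared representation by its capacity plus the total correlation of the labels. We prove it by comparing the true distribution with a reversed model that generates the labels and the input from the representation. The gap in the inequality is the divergence between the two, so the proof consists of one factorization and one use of $\log u\le u-1$. It needs no entropies, chain rule or data processing inequality, and it works on arbitrary measurable spaces. The published theorem also asserts a lower bound on the summed information. We show that this clause is false and determine exactly when it holds.

## 1 Introduction

A representation shared by several tasks has a limited amount of information to divide among them. The main theorem of Khan (2026, Theorem 3.2) makes this precise. If $Z$ is computed from an input $X$ and $I(Z;X)\le C_s$, then for labels $Y=(Y_1,\dots,Y_T)$,

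$$\sum_{t=1}^T I(Z;Y_t)\le C_s+\mathrm{TC}(Y),$$

where TC denotes total correlation.

The simplest earlier proof we know is Khan's, which has three steps. An entropy identity rewrites the left side as $I(Z;Y)+\mathrm{TC}(Y)-\mathrm{TC}(Y\mid Z)$. Conditional subadditivity of entropy removes the last term. The data processing inequality then replaces $I(Z;Y)$ by $I(Z;X)$. This is short once those tools are available. However, each of the two inequalities needs its own nonnegativity argument, and the usual proof of data processing also uses the chain rule twice.

In this paper, we replace all three steps by one comparison of two distributions. The proof starts from the definitions and never introduces the intermediate quantities $I(Z;Y)$, $\mathrm{TC}(Y\mid Z)$ or $I(Z;X\mid Y)$.

Our contributions are as follows. (i) We give a direct proof of the CR inequality, which also gives the upper half of Khan's "sandwich" bound (Theorem 3.2). (ii) We show that the lower half, which is the only other assertion of that theorem, is false as stated (Proposition 4.1). (iii) We recover the CR identity and the subset, conditional and shared–private bounds. Khan's Gaussian result on gradient similarity does not depend on the CR inequality and is not treated here.

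## 2 Related Work

**Total correlation.** Total correlation goes back to Watanabe (1960), and Austin (2018) develops it for general random variables. The identity in the first step of Khan's proof appears in Ver Steeg and Galstyan (2015, Section 2). Their Theorem 3.1 contains inequality (4) below. The other two steps are textbook results (Cover and Thomas, 2006, Chapter 2).

**Multivariate information bottleneck.** The closest precedent for our argument is Friedman et al. (2001, Propositions 3.1 and 3.2). They express the divergence from a distribution to a Bayesian network as a difference of multi-informations. Our Lemma 3.1 is an instance of their formula, for the network with edges $Z\to Y_t\to X$, after cancelling $I(X;Y)$. We therefore do not claim the identity as new. Our contribution is to observe that this network yields the whole CR inequality at once, and to verify this by a pointwise cancellation. That cancellation remains valid when $I(X;Y)=\infty$.

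**Auxiliary distributions.** Proving an information inequality from the nonnegativity of a well-chosen divergence is an established technique. Examples include Zhang and Yeung (1997) and Kaced and Romashchenko (2013). The factor $\prod_t p(y_t\mid z)$ in our reversed model is the factorized decoder that Gao et al. (2018) use to relate total correlation to variational autoencoders.

**Synergy.** It is well known that variables can be more informative jointly than separately (Schneidman et al., 2003). Our counterexamples use the standard parity example of this effect.

## 3 Capacity–Redundancy Inequality

Let $X$ be the input, $Y=(Y_1,\dots,Y_T)$ the labels, and $Z$ the shared representation, which may be random. We assume the Markov chain $Y-X-Z$. Logarithms are natural, $D$ is the Kullback–Leibler divergence, and

$$I(A;B)=D(P_{AB}\,\|\,P_A\otimes P_B),\qquad \mathrm{TC}(Y)=D(P_Y\,\|\,P_{Y_1}\otimes\dots\otimes P_{Y_T}).$$

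When the entropies are finite, $\mathrm{TC}(Y)=\sum_tH(Y_t)-H(Y)$, which is Khan's definition.

On finite alphabets, the true distribution and the *reversed model* are

$$p(x,y,z)=p(y)\,p(x\mid y)\,p(z\mid x),\qquad q(x,y,z)=p(z)\Big[\prod_t p(y_t\mid z)\Big]p(x\mid y).$$

Conditional distributions given null events are chosen arbitrarily. The function $q$ is a probability distribution: it draws $z$, then each label independently given $z$, and then an input given the labels.

**Lemma 3.1 (Reversal identity).** *On finite alphabets,*

$$D(p\,\|\,q)=I(Z;X)+\mathrm{TC}(Y)-\sum_t I(Z;Y_t).\tag{1}$$

*Proof.* On the support of $p$ all factors are positive and $p(x\mid y)$ cancels, so

$$\frac{p(x,y,z)}{q(x,y,z)}=\frac{p(z\mid x)}{p(z)}\cdot\frac{p(y)}{\prod_t p(y_t)}\cdot\prod_t\frac{p(y_t)}{p(y_t\mid z)}.\tag{2}$$

Take logarithms and average under $p$. ∎

**Theorem 3.2 (CR inequality).** *Let the variables take values in arbitrary measurable spaces. If $Y-X-Z$ is a Markov chain and $I(Z;X)\le C_s$, then*

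$$\sum_t I(Z;Y_t)\le C_s+\mathrm{TC}(Y).\tag{3}$$

*Moreover, every pair $(Y,Z)$ satisfies*

$$\sum_t I(Z;Y_t)\le I(Z;Y)+\mathrm{TC}(Y).\tag{4}$$

*Proof for finite alphabets.* Since $\log u\le u-1$, we have $D(p\|q)\ge 1-\mathbb E_p[q/p]\ge0$. So (1) gives (3). Taking $X=Y$ and $C_s=I(Z;Y)$ gives (4). ∎

Appendix S2.1 writes the same argument with densities, which proves the theorem in full generality. The data processing inequality comes out as the case $T=1$ of (3).

The same ratio also gives the exact gap. Write $\Delta=\mathrm{TC}(Y\mid Z)$ for Khan's residual coupling. Wherever conditional quantities appear, we take the spaces to be standard Borel.

**Corollary 3.3 (Exact gap).** *If $Y-X-Z$ is a Markov chain and $I(Z;X)$ and $\mathrm{TC}(Y)$ are finite, then*

$$I(Z;X)+\mathrm{TC}(Y)-\sum_t I(Z;Y_t)=\Delta+I(Z;X\mid Y).\tag{5}$$

*The case $X=Y$ is the CR identity*

$$\sum_t I(Z;Y_t)=I(Z;Y)+\mathrm{TC}(Y)-\Delta.\tag{6}$$

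The proof is in Appendix S2.2. When its right side is finite, (3) is therefore tight exactly when $I(Z;X)=C_s$, $\Delta=0$ and $I(Z;X\mid Y)=0$. The last two conditions together say that the reversed model equals the true one.

## 4 An Impossibility Result

Khan's Lemma 3.1 and Theorem 3.2 also assert

$$I(Z;Y)\le\sum_t I(Z;Y_t).\tag{7}$$

The proof given there does not address this clause, and it does not follow from the hypotheses.

**Proposition 4.1 (Failure of the lower bound).** *Inequality (7) can fail under the hypotheses of Theorem 3.2, even for two binary labels and a deterministic encoder. When $I(Z;Y)$ and $\mathrm{TC}(Y)$ are finite, it holds if and only if $\Delta\le\mathrm{TC}(Y)$.*

*Proof.* Let $Y_1,Y_2$ be independent fair bits, and set $X=(Y_1,Y_2)$, $Z=Y_1\oplus Y_2$ and $C_s=\log2$. Then $I(Z;Y)=\log 2$. But $Z$ is independent of each label separately, so the right side of (7) is zero. The criterion is a rearrangement of (6). ∎

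## 5 Subsets, Side Information and Private Features

Khan's variants of the upper bound (Theorem 5.1, Corollary 6.1 and Theorem 6.2 there) follow from Theorem 3.2. Write $Y_S=(Y_t)_{t\in S}$. The proofs are in Appendix S2.3.

**Corollary 5.1 (Subset and conditional CR).** *If $Y-X-Z$ is a Markov chain given $W$, then for every set $S$ of tasks,*

$$\sum_{t\in S}I(Z;Y_t\mid W)\le I(Z;X\mid W)+\mathrm{TC}(Y_S\mid W).$$

**Corollary 5.2 (Shared–private CR).** *Suppose that $Y-X-(Z,Z_1,\dots,Z_T)$ is a Markov chain, $I(Z;X)\le C_s$, and $I(Z_t;X\mid Z)\le C_t$ for each $t$. Then*

$$\sum_t I\big((Z,Z_t);Y_t\big)\le C_s+\sum_tC_t+\mathrm{TC}(Y).$$

### 5.1 Clustered sharing

Partition the tasks into $S_1,\dots,S_K$, give cluster $k$ a representation $U_k$, and assume that all terms below are finite. Put

$$\Delta_k=\mathrm{TC}(Y_{S_k}\mid U_k),\qquad \mathrm{TC}_{\rm between}=\mathrm{TC}(Y)-\sum_k\mathrm{TC}(Y_{S_k}).$$

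Sum (6) over the clusters and subtract (6) for $Z$. This gives the formula in Khan's appendix,

$$\sum_k\sum_{t\in S_k}I(U_k;Y_t)-\sum_tI(Z;Y_t)=\Big(\Delta-\sum_k\Delta_k\Big)-\mathrm{TC}_{\rm between}+J,\tag{8}$$

where $J=\sum_kI(U_k;Y_{S_k})-I(Z;Y)$. Khan's clustering theorem (Theorem 5.3 there) is (8) without $J$. Its proof assumes that the budgets $C_k$ are saturated, meaning that $I(U_k;Y_{S_k})=C_k$ and $I(Z;Y)=\sum_kC_k$. Under this assumption $J=0$ and the decomposition follows.

Optimality of the encoders cannot replace saturation. Take independent fair bits $Y_1,Y_2,N$, singleton clusters, $C_1=C_2=\log2$, and

$$X=Z=(Y_1\oplus Y_2,N),\qquad U_1=U_2=Y_1\oplus Y_2.$$

These encoders use their full input budgets. They maximize both per-task and joint predictive information, because $Z=X$ and each label is independent of $X$. The left side of (8) is zero, while the right side without $J$ is $\log2$.

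## 6 Conclusion

The CR inequality expresses the nonnegativity of one divergence, between a multi-task model and its reversal. This gives both upper bounds in Khan's theorem directly from the definitions. The accompanying lower bound needs the additional hypothesis that conditioning on the representation does not increase total correlation.

## Supplementary Material

## S1 Notation and preliminaries

For probability measures $\mu$ and $\nu$, we write $\mu=u\cdot\nu$ if $\mu$ has density $u$ with respect to $\nu$. In that case $D(\mu\|\nu)=\int\log u\,d\mu$. If there is no density, $D(\mu\|\nu)=\infty$.

**Cancelling a density.** If $\mu=u\cdot\nu$, then $0<u<\infty$ holds $\mu$-almost surely. With the convention $1/0=0$, every measurable $\varphi\ge0$ satisfies

$$\int\frac{\varphi}{u}\,d\mu=\int_{\{u>0\}}\varphi\,d\nu\le\int\varphi\,d\nu.\tag{S1}$$

The negative part of $\log u$ is at most $1/u$ almost surely, so it is $\mu$-integrable by the case $\varphi=1$. Hence $\log u$ is $\mu$-integrable whenever $D(\mu\|\nu)<\infty$.

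**Conditional quantities.** These are averages of the unconditional quantities over regular conditional laws. Equivalently,

$$\Delta=D\Big(P_{YZ}\,\Big\|\,P_Z\prod_tP_{Y_t\mid Z}\Big),\qquad I(Z;X\mid Y)=D(P_{XYZ}\,\|\,P_{XY}P_{Z\mid Y}).$$

They are not used in the proof of Theorem 3.2.

## S2 Full proofs

### S2.1 CR inequality on arbitrary spaces

*Proof of Theorem 3.2.* We may assume that $I(Z;X)$ and $\mathrm{TC}(Y)$ are finite, since otherwise (3) is trivial. Let $\Pi=\bigotimes_tP_{Y_t}$. There are then densities $g(x,z)$ and $h(y)$ with

$$P_{XZ}=g\cdot(P_X\otimes P_Z),\qquad P_Y=h\cdot\Pi.$$

The Markov property gives

$$P_{XYZ}=g\cdot(P_{XY}\otimes P_Z),\tag{S2}$$

because both sides assign to a rectangle $A\times B\times E$ the mass

$$\int_{A\times E}\mathbb P(Y\in B\mid X=x)\,g(x,z)\,d(P_X\otimes P_Z).$$

By taking marginals in (S2), each $P_{Y_tZ}$ has a density $f_t$ with respect to $P_{Y_t}\otimes P_Z$. Its second marginal is $P_Z$, so $\int f_t(\cdot,z)\,dP_{Y_t}=1$ for $P_Z$-almost every $z$.

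Put $F=\prod_tf_t$ and $R=F/(gh)$. On finite alphabets, $R$ is the ratio $q/p$, by (2). Use (S1) to cancel first $g$ and then $h$, and finish with Tonelli's theorem:

$$\mathbb E R\le\int\frac Fh\,d(P_Y\otimes P_Z)\le\int F\,d(\Pi\otimes P_Z)=1.$$

Since $\log R\le R-1$, almost surely

$$\sum_t\log f_t\le\log g+\log h+R-1.$$

The right side is integrable, and each term on the left has an integrable negative part. Taking expectations gives $\sum_tI(Z;Y_t)\le I(Z;X)+\mathrm{TC}(Y)$, which proves (3). The chain $Y-Y-Z$ is always Markov, so the choice $X=Y$ proves (4). ∎

### S2.2 Exact gap

*Proof of Corollary 3.3.* Keep the notation above. By (S2), there is a density $\ell$ with $P_{YZ}=\ell\cdot(P_Y\otimes P_Z)$.

With respect to $\Pi\otimes P_Z$, the two laws defining $\Delta$ have densities $h\ell$ and $F$. With respect to $P_{XY}\otimes P_Z$, the two laws defining $I(Z;X\mid Y)$ have densities $g$ and $\ell$. Both $F$ and $\ell$ are positive $P_{XYZ}$-almost surely, so

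$$\Delta+I(Z;X\mid Y)=\mathbb E\log\frac{h\ell}{F}+\mathbb E\log\frac g\ell=\mathbb E\log\frac{gh}{F}.$$

Each $I(Z;Y_t)$ is finite by Theorem 3.2. The last expectation therefore splits into the left side of (5). ∎

### S2.3 Side information and private features

*Proof of Corollary 5.1.* For almost every $w$, the chain $Y_S-X-Z$ is Markov under the conditional law given $W=w$. Apply Theorem 3.2 to that law with budget $I(Z;X\mid W=w)$, and integrate over $w$. ∎

*Proof of Corollary 5.2.* The hypothesis implies that $Y_t-X-Z_t$ is a Markov chain given $Z$. Apply Corollary 5.1 to the representation $Z_t$, with $S=\{t\}$ and $W=Z$. This gives $I(Z_t;Y_t\mid Z)\le C_t$. By the chain rule (Austin, 2018, Lemma 3.6),

$$I\big((Z,Z_t);Y_t\big)=I(Z;Y_t)+I(Z_t;Y_t\mid Z)\le I(Z;Y_t)+C_t.$$

Sum over $t$ and apply (3). ∎
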